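\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\rs}{\mathord{\upharpoonright}}

\title{Complexity of tuples of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kolmogorov complexity of total computable functions violates the basic information inequality. With logarithmic precision, we find all possible values of the joint complexities of three total functions, and for any fixed number of total functions we prove a formula that replaces the Kolmogorov--Levin theorem. It implies that Shearer's inequalities remain true, and that for $23$ or more functions no finite list generates all true linear inequalities. If total programs may err on finitely many inputs, the true linear inequalities are exactly those for Shannon entropy. For partial functions even Shearer's inequality fails.
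\end{abstract}

Following Schnorr~\cite{schnorr}, we define the complexity $C(f)$ of a computable function $f$ as the length of its shortest program in an optimal G\"odel numbering. Up to $O(1)$, this is also the minimum of $C(p)$ over all programs $p$ for $f$. For a string $z$ we let $C(f\mid z)$ be the minimum of $C(p\mid z)$ over the same programs. A tuple of functions is treated as one function, by interleaving. The \emph{profile} of $(f_1,\ldots,f_k)$ is the vector of complexities of all subtuples $f_I=(f_i)_{i\in I}$ with $I\ne\varnothing$. Strings are a special case, since they can be identified with constant functions.

For strings, the Kolmogorov--Levin formula $C(x,y)=C(x)+C(y\mid x)+O(\log C(x,y))$ makes complexity behave like entropy. Hammer, Romashchenko, Shen and Vereshchagin~\cite{hrsv} proved that the same linear inequalities are true for profiles of strings and for Shannon entropies of random variables (see also~\cite[Chapter~10]{suv}). Here and below an inequality for complexities is called \emph{true} if it holds with error $O(\log n)$ for all $k$-tuples of complexity at most $n$. The hidden constants may depend on $k$ and on the inequality. Writing $v_I$ for the entries of a profile, we have, for example, the \emph{basic inequality}
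\begin{equation}\label{basic}
v_1+v_{123}\le v_{12}+v_{13}.
\end{equation}
We also have \emph{Shearer's inequalities} $v_S\le\sum_{I\subseteq S}\lambda_Iv_I$, where $\lambda_I\ge0$ and $\sum_{I\ni i}\lambda_I\ge1$ for every $i\in S$. They include subadditivity, $v_{I\cup J}\le v_I+v_J$, and
\begin{equation}\label{shearer}
2v_{123}\le v_{12}+v_{13}+v_{23}.
\end{equation}

The proofs for strings rely on our ability to notice that two programs describe the same object. For functions we cannot do this. \emph{Which linear inequalities are true for the complexities of computable functions}? Shen~\cite{shen}, studying the complexity of majorants, found that requirements for all inputs and for sufficiently large inputs lead to very different answers. The same happens here. We consider three settings:
\begin{itemize}
\item total functions, with the \emph{weak complexity} $C^*(f)$, defined as the least complexity of a total computable function that equals $f$ on all sufficiently large inputs;
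\item partial functions, with the complexity $C$;
\item total functions, with the complexity $C$.
\end{itemize}

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[\textup{(a)}] A linear inequality is true for $C^*$ if and only if it is true for Shannon entropy.
\item[\textup{(b)}] For partial functions, \eqref{shearer} is false. For every $m$ there is a triple of complexity at least $m\log_2 6-O(1)$ in which each pair has complexity at most $m\log_2 3+O(\log m)$.
\item[\textup{(c)}] Up to $O(\log n)$, the profiles of triples of total functions of complexity at most $n$ are exactly the vectors with entries in $\{0,\ldots,n\}$ that are monotone \textup($v_I\le v_J$ for $I\subseteq J$\textup), subadditive, and satisfy~\eqref{shearer}.
\item[\textup{(d)}] For $k$ total functions, all Shearer's inequalities are true. For $k\ge4$ there is a true inequality that does not follow from them and monotonicity. For $k\ge23$ the cone of true linear inequalities is not finitely generated.
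\end{itemize}
\end{theorem}

In (c) we may take $v_{23}=v_{123}=2n$ and let the other five entries be $n$. Then \eqref{basic} fails by $n-O(\log n)$. So no definition of the complexity of one function given another can satisfy both $C(f,g)=C(f)+C(g\mid f)$ and $C(g,h\mid f)\le C(g\mid f)+C(h\mid f)$ with logarithmic precision. The positive statements in (c) and (d) come from a different formula. We identify a total function with the sequence of its values.

\begin{theorem}\label{formula}
Let $(f_1,\ldots,f_k)$ be a tuple of total computable functions of complexity at most $n$. There are finite prefixes $x_1,\ldots,x_k$ of $f_1,\ldots,f_k$ such that for every non-empty $S\subseteq\{1,\ldots,k\}$
\[
C(f_S)=C(x_S)+\max_{i\in S}C(f_i\mid x_S)+O(\log n).
\]
\end{theorem}

Thus one part of the information in a function behaves like a string. Once these parts are known, describing several functions costs no more than describing the hardest of them.

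The closest earlier work, besides~\cite{shen}, is by Durand, Shen and Vereshchagin~\cite{dsv,ver}. They compared several complexities of a single computable sequence. In particular, $C(f)$ has no computable upper bound in terms of $\max_t C(f\rs t\mid t)$, where $f\rs t$ is the prefix of length $t$. (Their ``almost everywhere'' complexity differs from $C^*$ in that the programs need not be total.) For other variants of complexity, it is known that symmetry of information fails in the online setting~\cite{bauwens}, and that the entropy inequalities survive under space bounds~\cite{bgrs}. We use two games of the kind described in~\cite{muchnik}. Logarithms are binary.

\begin{proof}[Proof of Theorem~\textup{\ref{main}(a)}]
Write $C'$ for the complexity of strings with oracle $0'$. Let $C^*(f)\le n$. Call a program \emph{good} if it computes a total function equal to $f$ on all large inputs. We claim that there is a good program $x$, possibly a long one, such that $C'(x\mid p)=O(\log n)$ for every good $p$ of length at most $n$.

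Consider the following $0'$-computable process on all programs of length at most $n$. At stage $t=0,1,\ldots$ we find a number $b_t\ge t$, greater than the previous ones, such that any two programs that give different outputs on some input $\ge t$ do so on some input in $[t,b_t]$. A program is \emph{alive} if it halts on all inputs up to $b_t$. Two alive programs are \emph{equivalent} if they agree on $[t,b_t]$. A program that is not alive never becomes alive again, and equivalent programs stay equivalent while both are alive.

We keep the programs partitioned into blocks, initially singletons. At each stage, while there are two blocks that contain equivalent alive programs, we merge them. So the alive members of a block are always equivalent. To a block formed at stage $t$ (for singletons, $t=0$) we attach this program:
\begin{quote}
\emph{on inputs less than $t$ output $0$; on other inputs run the members of the block that were alive at stage $t$, and output the first answer.}
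\end{quote}
If the block has a good member, the attached program is good.

All good programs of length at most $n$ end up in the same final block $F$. Let $2^r\le|F|<2^{r+1}$. The blocks of size at least $2^r$ that ever appear inside $F$ intersect pairwise, so they form a chain $B_0\subset B_1\subset\dots\subset F$. For a good $p\in F$, let $e(p)$ be the first index such that $p\in B_{e(p)}$. Given $p,n,r$ and the oracle, we find $e(p)$ by waiting until the block of $p$ has size at least $2^r$. After that we can find any block of the chain from its index.

Take the largest $a\le n+1$ such that the interval $[\min_p e(p),\max_p e(p)]$ contains a multiple $e$ of $2^a$. This multiple is unique, so it is obtained from every $e(p)$ by rounding up or down to a multiple of $2^a$. The block $B_e$ has a good member, and its program is the required $x$.

Now let $(f_1,\ldots,f_k)$ have weak complexity at most $n$. Apply the claim to each $f_i$, with $n+O(1)$ in place of $n$, to get $x_i$. A program witnessing $C^*(f_I)$ yields good programs of length at most $n+O(1)$ for all $f_i$ with $i\in I$. Hence $C'(x_I)\le C^*(f_I)+O(\log n)$.

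Conversely, take an oracle description of $x_I$. On input $t$, search for $s\ge t$ such that this description, run for $s$ steps with the $s$-step approximation of $0'$, produces programs that all halt on $t$ within $s$ steps. Output their values. This algorithm is total and is correct for large $t$, so $C^*(f_I)\le C'(x_I)+O(1)$.

So every $C^*$-profile is a $C'$-profile of strings, up to $O(\log n)$. Every $C'$-profile occurs, because for constant functions $C^*$ equals $C'$ up to $O(1)$. Indeed, one inequality was just proved, and for the other the oracle finds the limit of an eventually constant total function. It remains to apply the theorem of~\cite{hrsv}, which relativizes.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{main}(b)}]
Our functions are equal to $0$ on their domains, so we speak of enumerating sets. Consider the $6^m$ words of length $m$ over the alphabet $\{0,1\}\times\mathbb Z_3$. For $r\in\mathbb Z_3$ write $u\prec_r u'$ if, at the first position where the words differ, $u$ has a letter $(0,a)$ and $u'$ has a letter $(1,a')$ with $a-a'\ne r$. Each $\prec_r$ is a strict partial order contained in the lexicographic order. No two words are related by all three orders. Let $A_r(u)$ consist of $u$ and all its $\prec_r$-predecessors.

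Go through the words in lexicographic order, while running all programs of length less than $\lfloor m\log 6\rfloor$. Stay at a word $u$ until the triple of sets enumerated so far by one of the programs is exactly $(A_0(u),A_1(u),A_2(u))$. This program has put $u$ in all three sets, so it cannot serve any later word. There are fewer programs than words, so we stay forever at some word $u$. Its triple has complexity at least $\lfloor m\log6\rfloor$.

A \emph{line of type $r$} is the set of all words $(\varepsilon_1,a_1)\ldots(\varepsilon_m,a_m)$ with prescribed values of the $m$ sums $a_j+r\varepsilon_j$. There are $3^m$ such lines. Two words on such a line first differ in letters $(0,a)$ and $(1,a-r)$, so the line is a chain for both orders $\prec_s$ with $s\ne r$. Knowing $m$ and the line of type $r$ through $u$, we simulate the process. Whenever it reaches a word $u'$ of this line, we enumerate the two sets $A_s(u')$ with $s\ne r$. In the limit we get the two sets $A_s(u)$, so this pair has complexity at most $m\log3+O(\log m)$.
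\end{proof}

We turn to total functions. A program \emph{generates} the sequence of its outputs on $0,1,\ldots$, up to the first input where it does not halt. We start by constructing the triples promised in~(c).

\begin{proof}[Proof of the existence claim in Theorem~\textup{\ref{main}(c)}]
Let $v$ satisfy the conditions. First we decrease $v_1,v_2,v_3$ to get a vector that strings can realize. Let $h_I=v_I$ for $|I|\ge2$, and for $\{i,j,l\}=\{1,2,3\}$ let
\[
h_i=\min(v_i,\ v_{ij}+v_{il}-v_{123}).
\]
Then $h$ is non-negative and monotone, and $b_{ij}=h_{il}+h_{jl}-h_l-h_{123}\ge0$. Also $h_{ij}\le h_i+h_j$. Indeed, depending on where the two minima are attained, this says that $v_{ij}\le v_i+v_j$, or $v_{123}\le v_i+v_{jl}$, or $v_{123}\le v_j+v_{il}$, or that \eqref{shearer} holds.

It follows, as in~\cite{hrsv,zy}, that there is a linear space $Q$ of triples $q=(q_1,q_2,q_3)$ of bit strings whose projections $q\mapsto q_I$ have ranks $h_I$. To construct it, give $h_{123}-h_{jl}$ private bits to $q_i$. The number $d=h_i+h_j-h_{ij}-b_{ij}$ does not depend on $i,j$. If $d\ge0$, add $b_{ij}$ bits shared by each pair $q_i,q_j$, and $d$ bits shared by all three strings. If $d<0$, add $b_{ij}+d$ bits shared by each pair, and $-d$ triples of bits of the form $(\alpha,\beta,\alpha\oplus\beta)$.

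To raise $h_i$ back to $v_i$ we use a game. For each $I$, Alice has $4\cdot2^{v_I}$ sequences of $I$-tuples. For each $i$, Bob has fewer than $2^{v_i}$ sequences of numbers. All sequences start empty. The players move in turn, and a move may append finitely many terms to the player's sequences. Bob may also \emph{mark} values of $q_I$, at most $2^{h_I-3}$ of them for each $I$. Alice wins if there are infinite sequences $f_1,f_2,f_3$, whose initial terms form some $q\in Q$, such that in the limit
\begin{itemize}
\item for each $I$, the value $q_I$ is unmarked and $f_I$ is one of her sequences for $I$;
\item no $f_i$ is one of Bob's sequences for $i$.
\end{itemize}

\begin{lemma}
Alice has a winning strategy, computable from $v$.
\end{lemma}

\begin{proof}[Proof of the lemma]
As in~\cite{shen}, Alice spends some of her sequences to make Bob's sequences useless, and then restarts beyond the positions already used. She keeps three sets $U_1,U_2,U_3$ of positive integers, initially empty. For each $I$ and each possible value of $q_I$, she puts one sequence \emph{in charge} of this value.

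She plays in rounds. If a round starts at move $m\ge1$, she chooses some $q\in Q$ with no marked projection. This is possible, since each of the seven sets $I$ excludes at most $1/8$ of $Q$. Her \emph{candidate} for $f_i$ is $q_i$ followed by the characteristic sequence of $U_i$. At each move $s$ of the round, she extends the seven sequences in charge of the values $q_I$ up to position $s$, following the candidates. The round ends in either of two cases.
\begin{itemize}
\item Some $q_I$ gets marked.
\item For some $i$, one of Bob's sequences for $i$ agrees with the candidate $f_i$ at all positions $0,\ldots,m$. Then Alice adds $m$ to $U_i$. For every $I\ni i$, she discards the sequence in charge of $q_I$ and replaces it by an empty one.
\end{itemize}

The sequences not used in this round have not reached position $m$. So every sequence in charge remains consistent with the sets $U_i$, and the strategy is well defined. A sequence of Bob that ends a round has $0$ at position $m$, where all later candidates for $f_i$ have $1$. It never ends another round. Hence $|U_i|<2^{v_i}$, and for $I$ Alice needs at most $2^{h_I}+\sum_{i\in I}2^{v_i}\le4\cdot2^{v_I}$ sequences. There are finitely many rounds, and the candidates of the last one win.
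\end{proof}

Let Bob mark every value of $q_I$ whose complexity turns out to be less than $h_I-3$. Let his sequences for $i$ be those generated by the programs of length less than $v_i$. The play is computable from $v$, so the winning triple satisfies $C(f_I)\le v_I+O(\log n)$. On the other hand, $C(f_i)\ge v_i$, and for $|I|\ge2$ we have $C(f_I)\ge C(q_I)-O(1)\ge v_I-O(1)$.
\end{proof}

The main step towards Theorem~\ref{formula} is to find a prefix of $f$ that all short programs for $f$ know, and after which the values of $f$ are almost determined.

\begin{lemma}\label{core}
Every total computable $f$ with $C(f)\le n$ has a finite prefix $x$ such that
\begin{itemize}
\item $C(x\mid p)=O(\log n)$ for every program $p$ for $f$ of length at most $n$;
\item $C(f\rs t\mid x,t)=O(\log n)$ for all $t$.
\end{itemize}
The hidden constants do not depend on $f$, $p$ or $t$.
\end{lemma}

We call $x$ a \emph{core} of $f$. It would be easy to choose a core if we knew in advance what all short programs generate. The next game lets us do without this knowledge.

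Bob keeps a list of \emph{values} for every \emph{key} (both are finite objects). The lists are initially empty and can only grow. Alice makes at most $N$ \emph{requests}. A request consists of at most $m$ \emph{options}, and an option is a set of at most $m$ pairs (key, value). An option is \emph{fulfilled} if for each of its pairs the value is in the list of the key. After every request Bob must make one of its options fulfilled. Alice promises that there exist lists of size at most $m$ that fulfil an option of every request she will ever make. She does not reveal these lists.

\begin{lemma}\label{lists}
Bob has a strategy, computable from $m$ and $N$, whose lists have size at most $4m^3(1+\log N)^2$.
\end{lemma}

\begin{proof}
Bob looks for frequent values, in the spirit of~\cite{mg}. He employs $1+\lfloor\log N\rfloor$ clerks, and gives every request to the first one. Each clerk has his own counter for every pair (key, value). On receiving a request, he increments the counters of all pairs that occur in it, one at a time. For every key and every $l\ge0$, he adds to Bob's list the first $R=4m^3$ values whose counters reach $2^l$. If after this the request has no fulfilled option, he passes it to the next clerk. Counters never exceed $N$, so the lists have the required size.

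It suffices to show that a clerk who receives $D$ requests in total passes on at most $D/2$, for then the last clerk passes on none. Fix the lists promised by Alice. Every request that is passed on contains a pair that belongs to her lists but, at that moment, not to Bob's. Blame one such pair.

Suppose that a pair with key $\kappa$ is blamed $g$ times, where $2^l\le g<2^{l+1}$. Its counter reached $2^l$ and it was not listed, so $R$ other values of $\kappa$ reached $2^l>g/2$. Thus $g\le2\sigma_\kappa/R$, where $\sigma_\kappa$ is the final sum of this clerk's counters for $\kappa$. At most $m$ values are blamed for each key, and $\sum_\kappa\sigma_\kappa\le m^2D$. So at most $2m^3D/R=D/2$ requests are passed on.
\end{proof}

\begin{proof}[Proof of Lemma~\textup{\ref{core}}]
In this proof all programs have length at most $n$, and all algorithms know $n$. Two programs \emph{conflict} if their sequences have different terms at some position. Search for conflicting pairs so that at most one new pair is found at each step $L\ge1$, and its conflict is at a position less than $L$. Let $L_1<\dots<L_T$ be the steps at which pairs are found, and let $L_0=0$. Then $T<2^{2n+2}$. Two programs that generate the same first $L_T$ terms do not conflict.

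For $e\le T$, let $y(p,e)$ be the prefix of length $L_e$ generated by $p$, if it exists. These prefixes form a tree, in which $y(p,e)$ has depth $e$. For $0\le a\le2n+2$ write $e^{(a)}=2^a\lfloor e/2^a\rfloor$. We use the following fact twice:
\begin{equation}\label{round}
\text{if $s\le e$ and $a$ is maximal with $e^{(a)}\ge s$, then $e^{(a)}=2^a\lceil s/2^a\rceil$.}
\end{equation}
Indeed, either $a=2n+2$ and $s=e^{(a)}=0$, or $e^{(a)}-2^a\le e^{(a+1)}<s$.

Let Alice enumerate the pairs $(p,e)$ for which $y(p,e)$ exists, and make a request for each. The request has one option for each $a$. This option asks for
\begin{itemize}
\item the value $e^{(a)}$ in the list of the key $p$;
\item for every $b<a$, the value $y(p,e^{(b)})$ in the list of the key $\bigl(y(p,e^{(a)}),e^{(b)}\bigr)$.
\end{itemize}
There are at most $N=2^{3n+3}$ requests. We check that Alice keeps her promise with $m=(n+1)(2n+3)$, using a version of the heavy path decomposition~\cite{st}.

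The \emph{rank} of a vertex is the integer part of the logarithm of the number of programs whose sequences pass through it. Ranks lie between $0$ and $n$ and do not increase along a path. At each depth, a vertex has at most one descendant of its own rank. For a request $(p,e)$, let $s$ be the least depth at which $y(p,s)$ has the same rank as $y(p,e)$. Choose the option with the largest $a$ such that $e^{(a)}\ge s$. For a fixed $p$ there are at most $n+1$ possible depths $s$, so by~\eqref{round} the key $p$ needs at most $m$ values. A key $(y,d)$ needs at most one value, the descendant of $y$ at depth $d$ that has the same rank as $y$.

Lemma~\ref{lists} now gives enumerable lists of size polynomial in $n$. So every listed value has complexity $O(\log n)$ given its key.

Write $y_e=f\rs L_e$. For each program $p$ for $f$, some option of the request $(p,T)$ is fulfilled. Let $a$ be the largest index of such an option, over all these $p$, and let $x=y_{T^{(a)}}$. The list of every program $p$ for $f$ contains $T^{(a')}$ for some $a'\le a$. From this number and $a$ we compute $T^{(a)}$, and then we get $x$ by running $p$. This proves the first claim.

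For $b<a$ the prefix $y_{T^{(b)}}$ is in the list of $(x,T^{(b)})$, and for $b\ge a$ it is a prefix of $x$. So $C(y_{T^{(b)}}\mid x,T^{(b)})=O(\log n)$ for all $b$. Given $t$, compute the number $s$ of indices $e\ge0$ with $L_e<t$. There are two possibilities.
\begin{itemize}
\item If $s\le T$, then $L_s\ge t$. By~\eqref{round}, some $T^{(b)}\ge s$ can be computed from $s$ and $b$. The sequence $f\rs t$ is a prefix of $y_{T^{(b)}}$.
\item If $s=T+1$, we know $T=T^{(0)}$ and obtain $y_T$. We wait until some program generates an extension of $y_T$ of length $t$. It does not conflict with the programs for $f$, so this extension is $f\rs t$.
\end{itemize}
In both cases $O(\log n)$ bits suffice in addition to $x$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{formula}}]
Let $x_i$ be a core of $f_i$, with $n+O(1)$ in place of $n$. A shortest program $p$ for $f_S$ yields programs of length at most $n+O(1)$ for all $f_i$ with $i\in S$. So $C(x_S\mid p)=O(\log n)$, and the Kolmogorov--Levin formula gives
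\[
C(f_S)\ge C(x_S,p)-O(\log n)\ge C(x_S)+C(p\mid x_S)-O(\log n).
\]
Since $C(p\mid x_S)\ge C(f_i\mid x_S)-O(1)$ for $i\in S$, the lower bound follows.

For the upper bound let $m=\max_{i\in S}C(f_i\mid x_S)\le n+O(1)$. Consider the sequences generated by all programs $q$ with $C(q\mid x_S)\le m$. There are fewer than $2^{m+1}$ of them, and they include all $f_i$ with $i\in S$. Let $B$ consist of $0$ and all $t$ such that two of these sequences first have different terms at position $t-1$. The tree of their prefixes has fewer branching vertices than there are sequences, so $|B|\le2^{m+1}$. The set $B$ is enumerable given $x_S$ and $m$. Hence its largest element $t$ satisfies $C(t\mid x_S)\le m+O(\log n)$.

By Lemma~\ref{core}, from $x_S$, $t$ and $O(\log n)$ more bits we get $f_i\rs t$ for all $i\in S$. No sequence of our family that starts with $f_i\rs t$ can deviate from $f_i$ later. So we can compute any value of $f_i$ by waiting for a long enough sequence with this beginning. We have described a program for $f_S$ with $C(x_S)+m+O(\log n)$ bits.
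\end{proof}

It remains to derive inequalities from this formula. From now on we omit the $O(\log n)$ terms. Let $v_S=C(f_S)$ and
\[
\delta_S=v_S-C(x_S)=\max_{i\in S}C(f_i\mid x_S)\ge0.
\]
Call an index $i$ that attains the maximum a \emph{leader} of $S$. If $I$ contains a leader $i$ of $S$, then
\begin{equation}\label{leader}
\begin{aligned}
v_S&\le C(x_S)+C(x_I\mid x_S)+C(f_i\mid x_I)\\
&=C(x_I)+C(x_S\mid x_I)+C(f_i\mid x_I)\le v_I+C(x_S\mid x_I).
\end{aligned}
\end{equation}
If in addition $I\subseteq S$, this means that $\delta_S\le\delta_I$. In particular, $\delta_S\le\max_{i\in S}\delta_i$.

One consequence is that two tuples that both violate entropy inequalities must have dependent components. Write $M(f,g)=C(f)+C(g)-C(f,g)$ for the mutual information.

\begin{corollary}
Let $(f_i)$ and $(g_j)$ be tuples of total computable functions of joint complexity at most $n$, and let $M(f_i,g_j)\le d$ for all $i,j$. Then the profile of at least one of the two tuples is within $d+O(\log n)$ of a profile of strings, in every coordinate.
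\end{corollary}

\begin{proof}
Join the tuples into one. The mutual information of its components with indices $i$ and $j$ is at least $\delta_i+\delta_j-\delta_{ij}\ge\min(\delta_i,\delta_j)$. So in one of the two tuples all $\delta_i$ are at most $d$. Then all $\delta_S$ for this tuple are at most $d$, and its cores are the required strings.
\end{proof}

\begin{proof}[End of the proof of Theorem~\textup{\ref{main}}]
Consider a Shearer's inequality for a set $S$ with leader $i$. It holds for the strings $x_I$. It holds for the numbers $\delta_I$ too, because
\[
\delta_S\le\sum_{I\ni i}\lambda_I\delta_I\le\sum_I\lambda_I\delta_I.
\]
Adding the two, we get it for $v$. Monotonicity is obvious. So the profile of a triple satisfies the conditions of (c) with logarithmic error. The vector $(|I|+1)_I$ satisfies all the non-trivial conditions strictly, so adding a logarithmic multiple of it removes the error. This finishes~(c).

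Next we show that for four functions
\begin{equation}\label{four}
5(v_{12}+v_{34})\le4(v_{13}+v_{14}+v_{23}+v_{24}).
\end{equation}
By symmetry we may assume that $1$ is a leader of $\{1,2\}$ and $3$ is a leader of $\{3,4\}$. By~\eqref{leader},
\begin{align*}
v_{12}+v_{34}&\le v_{14}+C(x_2\mid x_4)+v_{13}+C(x_4)\le v_{13}+v_{14}+v_{24},\\
v_{12}+v_{34}&\le v_{13}+C(x_2)+v_{23}+C(x_4\mid x_2)\le v_{13}+v_{23}+v_{24}.
\end{align*}
Also $v_{12}+v_{34}\le2v_{1234}\le2v_{14}+2v_{23}$. Adding these three inequalities with weights $2,2,1$ gives~\eqref{four}. The vector $\max(|I\cap\{1,2\}|,|I\cap\{3,4\}|)$ violates~\eqref{four}. Being a maximum of two non-negative additive functions, it is monotone and satisfies all Shearer's inequalities. So \eqref{four} does not follow from them.

For the last claim we need two facts about entropies. The closure $\Gamma$ of the set of entropy profiles of four random variables is a convex cone~\cite{zy}, and by a theorem of Mat\'u\v s~\cite{matus} this cone is not polyhedral.

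Consider $23$ functions: $f_1,\ldots,f_4$, $g_1,\ldots,g_4$, and one function $z^I$ for each non-empty $I\subseteq\{1,2,3,4\}$. Define a linear form $\Delta$ in their profile as the sum of the sixteen terms $M(f_i,g_j)$ and, for each $I$, the four terms
\begin{gather*}
M(f_I,z^I),\qquad M(g_I,z^I),\\
C(f_I,g_I,z^I)-C(f_I,z^I),\qquad C(f_I,g_I,z^I)-C(g_I,z^I).
\end{gather*}
All terms are non-negative. The four terms for $I$, taken with signs $+,-,-,+$, add up to $C(f_I)-C(g_I)$. Together with the corollary, this shows that the profile of $(f_1,\ldots,f_4)$ is within $\Delta$ of a profile of strings. Therefore every entropy inequality $\sum_I\mu_IH(X_I)\ge0$ for four variables gives a true inequality for functions,
\begin{equation}\label{lift}
\sum_I\mu_IC(f_I)+\Delta\sum_I|\mu_I|\ge0.
\end{equation}

Assume that finitely many inequalities generate all true ones for $23$ functions. They define a polyhedral cone $K$. Intersect $K$ with the hyperplane $\Delta=0$ and project onto the fifteen coordinates $C(f_I)$. The result is a polyhedral cone $K_0$, and $K_0\subseteq\Gamma$ by~\eqref{lift}.

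In the other direction, an inequality that is true for functions is true for strings, and hence for entropies. So $K$ contains all entropy profiles. Let $X_1,\ldots,X_4$ be random variables such that every $X_I$ is uniformly distributed on its range. Let $Y$ be an independent copy of $X$. Number the values of $X_I$, and let $Z^I$ be the sum of the numbers of $X_I$ and $Y_I$ modulo the size of the range. For these $23$ variables $\Delta=0$, so the profile of $X$ is in $K_0$. Positive multiples of such profiles are dense in $\Gamma$: for a given distribution with rational probabilities, take a uniformly random long sequence of quadruples with exactly these frequencies~\cite{cy}. Hence $K_0=\Gamma$, a contradiction.

For $k>23$, the true inequalities that mention only the first $23$ functions form a section of the cone of all true inequalities by a linear subspace. So this cone is not finitely generated either.
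\end{proof}

Two questions remain open. We have no complete description of the profiles of four or more total functions; none is known for four strings either. For partial functions, if all three pairs have complexity at most $n$, the largest possible complexity of the triple lies between $n\log_36$ and $2n$, up to $O(\log n)$. We do not know the right factor.

\begin{thebibliography}{99}

\bibitem{bauwens} B.~Bauwens, Asymmetry of the Kolmogorov complexity of online predicting odd and even bits, arXiv:1307.4007.

\bibitem{bgrs} B.~Bauwens, P.~G\'acs, A.~Romashchenko, A.~Shen, Inequalities for space-bounded Kolmogorov complexity, arXiv:2010.10221.

\bibitem{cy} T.~H.~Chan, R.~W.~Yeung, On a relation between information inequalities and group theory, \emph{IEEE Transactions on Information Theory}, 48 (2002), 1992--1995.

\bibitem{dsv} B.~Durand, A.~Shen, N.~Vereshchagin, Descriptive complexity of computable sequences, \emph{Theoretical Computer Science}, 271 (2002), 47--58.

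\bibitem{hrsv} D.~Hammer, A.~Romashchenko, A.~Shen, N.~Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, \emph{Journal of Computer and System Sciences}, 60 (2000), 442--464.

\bibitem{matus} F.~Mat\'u\v s, Infinitely many information inequalities, \emph{IEEE International Symposium on Information Theory}, 2007, 41--44.

\bibitem{mg} J.~Misra, D.~Gries, Finding repeated elements, \emph{Science of Computer Programming}, 2 (1982), 143--152.

\bibitem{muchnik} An.~Muchnik, I.~Mezhirov, A.~Shen, N.~Vereshchagin, Game interpretation of Kolmogorov complexity, arXiv:1003.4712.

\bibitem{schnorr} C.~P.~Schnorr, Optimal enumerations and optimal G\"odel numberings, \emph{Mathematical Systems Theory}, 8 (1975), 182--191.

\bibitem{shen} A.~Shen, Complexity of majorants, arXiv:2004.02844.

\bibitem{suv} A.~Shen, V.~A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

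\bibitem{st} D.~Sleator, R.~Tarjan, A data structure for dynamic trees, \emph{Journal of Computer and System Sciences}, 26 (1983), 362--391.

\bibitem{ver} N.~Vereshchagin, Descriptive complexity of computable sequences revisited, arXiv:1902.01279.

\bibitem{zy} Z.~Zhang, R.~W.~Yeung, A non-Shannon-type conditional inequality of information quantities, \emph{IEEE Transactions on Information Theory}, 43 (1997), 1982--1986.

\end{thebibliography}

\end{document}
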